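# Multicriteria Online Matching: Without Disposal, Small Capacities Cost Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online matching with several objectives is much better understood when capacities are large, so that items are effectively divisible, than when they are small. We show that if assignments are irrevocable, the two regimes are equivalent for randomized algorithms. For any number of linear objectives and any set of admissible edge weights, the competitive ratios that can be achieved simultaneously, in expectation and on worst-case graphs, are the same for unit capacities as for fractional matchings.

The proof is a black-box reduction. We run an arbitrary fractional algorithm on an $m$-fold lift of the input, built adversarially against that algorithm. We then round its output online, keeping exactly an $m/(m+1)$ fraction of the average mass on every edge.

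As an application, we determine the exact tradeoff among $k$ vertex-weighted objectives at every capacity: the optimal ratios are $p_j(1-e^{-1/p_j})$ with $\sum_j p_j=1$. We also determine the exact tradeoff among $k$ disjoint groups of bins whose edge weights vary by a known bounded factor within each bin. With unit capacities, the standard method of sending each item independently to one subroutine provably falls short. The reduction does not cover edge weights with free disposal.

## 1 Introduction

Online matching has a well-known coincidence at its center. The best ratio for maximizing cardinality is $1-1/e$ when capacities are large [15], and a randomized algorithm attains the same ratio with unit capacities [16]. The two regimes agree again for vertex weights [1] and for edge weights drawn from known sets of prices [20]. In each case, the unit-capacity algorithm was designed and analyzed for the objective at hand. There is an apparent reason for this: a fractional matching cannot in general be rounded online without loss [8,7].

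With several objectives, the known guarantees come apart. Korula, Mirrokni and Zadimoghaddam [17] study weight and cardinality together, allowing free disposal. They obtain the ratios $(0.43,0.43)$ for large capacities and $(1/3,0.3698)$ for small ones. Part of this gap is inherited from the weight objective alone. But the cardinality ratio drops too, although cardinality by itself is insensitive to capacities. An indivisible item can go to only one of the objectives competing for it, and one may suspect that this has an inherent price. In this paper we prove that, when assignments are final, it has none.

**Applications in Display Advertising.** A publisher may value a delivered impression by its revenue, by the priority of its contract, and by the sales channel that sold it. Each measure has its own best allocation, and the publisher would like a guaranteed fraction of each. Large-capacity algorithms suit contracts for millions of impressions, but their analysis does not apply to narrowly targeted campaigns or one-off placements. Our reduction lets a designer work entirely with divisible items, where such tradeoffs are easier to analyze, and then carry every worst-case ratio over to contracts of any size.

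**Problem Formulation.** A set $A$ of bins is known in advance, and bin $a$ has an integer capacity $n(a)\ge1$. Items arrive one at a time. Item $i$ reveals a set $S_i\subseteq A$ of eligible bins and, for each $a\in S_i$, a vector $(w^1_{ia},\dots,w^k_{ia})$ of nonnegative weights. The algorithm either places $i$ in an eligible bin that has room, or discards it. Decisions are final, so there is *no disposal*. We write $\mathrm{ALG}_j$ for the total $j$th weight of the allocation, and $\mathrm{OPT}_j$ for the largest $j$th weight of any feasible allocation. The input is fixed before the algorithm makes its random choices.

A *weight model* consists of a set of bin types and, for each type, a set of weight vectors allowed on the edges into a bin of that type. The type of each bin is known in advance. The instances of the model are all finite inputs that obey these restrictions, so the graph and the arrival order are arbitrary. Three examples are:

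- *Weight and cardinality.* Here $k=2$ and $w^2_{ia}=1$. The weight $w^1_{ia}$ lies in a known range, or is determined by $a$.
- *The vertex-weighted model.* Each bin has an arbitrary known vector $(v^1_a,\dots,v^k_a)\ge 0$, and $w^j_{ia}=v^j_a$. Disposal would be of no use in this model.
- *The group model with spreads $R_1,\dots,R_k\ge1$.* The bins are partitioned into $k$ groups, and each bin has an arbitrary known base weight $v_a>0$. An edge into a bin $a$ of group $j$ counts only toward objective $j$, with a weight $w_{ia}\in[v_a,R_jv_a]$.

A vector $\alpha\in[0,1]^k$ is *achievable* if, for every $\epsilon>0$, some algorithm satisfies $\mathbb E[\mathrm{ALG}_j]\ge(1-\epsilon)\alpha_j\mathrm{OPT}_j$ for every $j$ on every instance.

A *fractional algorithm* is deterministic and works with unit capacities. On the arrival of $i$, it irrevocably chooses masses $x_{ia}\ge0$ for $a\in S_i$, with $\sum_a x_{ia}\le1$. It keeps every *load* $\sum_i x_{ia}$ at most $1$, and earns $\sum_{i,a}w^j_{ia}x_{ia}$ in objective $j$.

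**Results and Techniques.** Our main result is that capacities do not affect the achievable region.

**Theorem 1.** *Fix a weight model (without disposal), with any number of objectives, and an integer $b\ge1$. The same vectors are achievable by:*

1. *fractional algorithms;*
2. *randomized algorithms, on instances with arbitrary capacities;*
3. *randomized algorithms, on instances in which every capacity is $b$.*

The theorem applies whether or not the region is known explicitly. In particular, without disposal, weight and cardinality have the same tradeoff curve at capacity one as at large capacities.

Theorem 1 follows from a rounding theorem that involves no objective at all. An *$m$-lift* of a unit-capacity instance $G$ replaces each bin by $m$ copies, and each item by $m$ consecutive copies. Each edge $ia$ is replaced by a bipartite graph between the copies of $i$ and the copies of $a$ that contains a perfect matching. There are no other edges, and types and weights are inherited. A lift is an instance of the same weight model, and each of its optima is at least $m$ times that of $G$.

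**Theorem 2.** *Let $F$ be a fractional algorithm for a weight model, and let $m\ge1$ be an integer. There is a randomized online algorithm that, on every unit-capacity instance $G$, runs $F$ on an $m$-lift determined by $G$ and $F$, and satisfies*
$$\Pr[i\text{ is placed in }a]=\frac{X_{ia}}{m+1}\qquad\text{for every edge }ia.$$
*Here $X_{ia}$ is the total mass that $F$ sends from the copies of $i$ to the copies of $a$.*

*For every $\epsilon>0$, a variant loses at most a further $\epsilon\,\mathrm{OPT}_j$ in the expectation of each objective $j$. Apart from running $F$, it uses a number of arithmetic operations polynomial in $m$, $1/\epsilon$ and the size of $G$.*

This is consistent with the impossibility of lossless rounding, because we never round the solution that $F$ would produce on $G$. We give $F$ a harder instance, on which its worst-case guarantees still hold but on which it can only produce a roundable solution. After each copy of an item, we take away the least loaded copy of each neighboring bin.

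On the integral side, each bin draws a random rank, and each item is offered to bins at calibrated rank thresholds. Given the ranks of the other bins, a bin is full exactly when its own rank is below a critical value. The central step is a maximum principle: this critical value is never more dispersed than the loads of the bin's copies under $F$, together with one empty copy.

Theorem 1 allows us to find exact tradeoffs. For $R\ge1$ and $0<p\le1$, let $f_R(p)$ be the unique $\alpha\in(0,p)$ with
$$p\ln\frac{p}{p-\alpha}+\alpha\ln R=1, \tag{1}$$
and let $f_R(0)=0$. The left side of (1) increases in $\alpha$ and decreases in $p$, so $f_R$ is continuous and strictly increasing. We write $f(p)=f_1(p)=p(1-e^{-1/p})$.

**Theorem 3.** *In the vertex-weighted model, in each of the three regimes of Theorem 1, $\alpha$ is achievable if and only if there are $p_1,\dots,p_k\ge0$ with $\sum_jp_j\le1$ and $\alpha_j\le f(p_j)$ for all $j$.*

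**Theorem 4.** *In the group model with spreads $R_1,\dots,R_k$, in each of the three regimes of Theorem 1, $\alpha$ is achievable if and only if there are $p_1,\dots,p_k\ge0$ with $\sum_jp_j\le1$ and $\alpha_j\le f_{R_j}(p_j)$ for all $j$.*

For example, with two arbitrary vertex weightings and unit capacities, the best common ratio is exactly $(1-e^{-2})/2\approx0.4323$. The algorithms of [17,9] pass each item independently to one subroutine. We show that with unit capacities this method misses every point of the frontier in Theorem 3 at which two or more ratios are positive, whichever subroutines it uses (Proposition 1).

Our results have two limits. First, lifts do not preserve restrictions on the graph, such as degree bounds, or stochastic assumptions on the arrivals. Second, the proof uses the fact that a unit bin accepts at most one item. It therefore does not settle the small-capacity problem of [17] with arbitrary edge weights and free disposal. That problem contains the single-objective question of closing the gap between $0.6$ [12] and $1-1/e$.

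**Related Work.** The closest work is [17], which obtains the curve $(f(p),f(1-p))$ for weight and cardinality with large capacities, building on [6,13]. Esfandiari, Korula and Mirrokni [9] study two weighted or submodular objectives and prove nearly matching bounds. Hosseini et al. [14] compare groups of bins with a different benchmark, their proportional shares. They also meet a gap, obtaining $1-1/e$ for divisible items and $0.593$ for indivisible ones. The case $k=1$ of Theorem 3 is the theorem of [16,1], and the ratio in the case $k=1$ of Theorem 4 is due to Ma and Simchi-Levi [20].

Buchbinder, Naor and Wajc [7] ask which fractional algorithms can be rounded online without loss. They give a sufficient condition for algorithms that split each item between two bins. Theorem 2 shows that, within a weight model, restricting attention to roundable algorithms costs nothing. Naor, Srinivasan and Wajc [21] round arbitrary fractional matchings at a constant-factor loss, and online correlated selection [11] is a rounding tool suited to free disposal. Liang et al. [18] compare the two standard vertex-weighted algorithms in the direction opposite to ours: for a given perturbation function, Perturbed-Ranking is no better than Perturbed-Balance.

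Several of our ingredients are familiar. Random ranks, monotonicity under deletion of a bin, and critical ranks come from the analysis of RANKING [16,5,8]. Tuning an acceptance rule to meet a prescribed probability is standard in online contention resolution [2,10]. Removing the least loaded bin is the classical adversary for $b$-matching [15]. Banerjee, Deo-Campo Vuong and Kleinberg [4] use such nested instances, together with majorization, to compare fractional algorithms with one another. Here that adversary becomes part of the algorithm, and the comparison is between fractional loads and the distribution of a critical rank.

## 2 Hardness Instances

All bins in this section have capacity one. Subsection 2.1 proves the upper bounds in Theorems 3 and 4, and Subsection 2.2 treats independent splitting.

### 2.1 Upper Bounds via Gadgets of Many Scales

We start with a gadget for one group of spread $R$. It combines the triangular instance of [16] with the rising prices used in [3,20].

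Fix $\lambda\in(0,1)$, a base weight $v$, and large integers $d$ and $K$. Put $h=\lfloor(1-\lambda)d\rfloor$ and $\rho=R^{1/K}$. The gadget has $d$ bins, in a hidden uniformly random order $b_1,\dots,b_d$, and two kinds of items.

- For $\ell=1,\dots,h$, *early item* $\ell$ has edges of weight $v$ to $b_\ell,\dots,b_d$.
- Afterwards, each of $b_{h+1},\dots,b_d$ gets a run of *late items* adjacent only to it, with weights $v,v\rho,\dots,v\rho^T$. The index $T\in\{0,\dots,K\}$ is drawn independently for each bin, with $\Pr[T\ge t]=\rho^{-t}$.

We have $\mathbb E[\rho^T]=1+\kappa$, where $\kappa=K(1-1/\rho)$ tends to $\ln R$ as $K\to\infty$. An offline solution can put early item $\ell$ in $b_\ell$ and take the last item of every run. Its expected weight is
$$v\,\bigl(d+(d-h)\kappa\bigr). \tag{2}$$

Define $\pi_\ell=(h-\ell+1)/(d-\ell+1)$, which is strictly decreasing in $\ell$, and let $P=\sum_{\ell\le h}\pi_\ell$. With $H_n$ denoting the $n$th harmonic number, $P=h-(d-h)(H_d-H_{d-h})$. Therefore
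$$\lim_{d\to\infty}P/d=1-\lambda+\lambda\ln\lambda>0. \tag{3}$$

We will embed gadgets in larger instances. Early items may then have edges to other bins, and other items may arrive between them. The gadget's bins get no further edges, and the rest of the instance is independent of the gadget's random choices.

**Lemma 1.** *If an algorithm places early item $\ell$ in a bin of the gadget with probability $x_\ell$, then the expected weight it collects in the gadget is at most $v(d-h)+v\sum_{\ell\le h}\pi_\ell x_\ell$.*

*Proof.* When early item $\ell$ arrives, the order of $b_\ell,\dots,b_d$ is uniform given the history. If the item is placed in one of these bins, that bin is among $b_\ell,\dots,b_h$ with probability $\pi_\ell$. Hence $b_1,\dots,b_h$ collect $v\sum_\ell\pi_\ell x_\ell$ in expectation.

Now take one of the other $d-h$ bins, and condition on all randomness except its index $T$. If the bin receives an early item, it collects $v$. Otherwise, either the algorithm declines the whole run, or there is a fixed $t$ such that it takes the item of weight $v\rho^t$ if that item appears. The expected weight is then at most $v\rho^t\rho^{-t}=v$. ∎

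Lemma 1 attaches a price $v\pi_\ell$ to each early item. We want the groups to compete for items that have about the same price in all of them. Individual gadgets have different price profiles, but these differences vanish when we use many scales at once.

**Lemma 2.** *Suppose that $\alpha$ is achievable in the group model with unit capacities. For every set $J$ of groups and all $\lambda_j\in(0,1)$,*
$$\sum_{j\in J}\frac{\alpha_j(1+\lambda_j\ln R_j)-\lambda_j}{1-\lambda_j+\lambda_j\ln\lambda_j}\le1. \tag{4}$$

*Proof.* For $j\in J$, let $h_j,\kappa_j,P_j$ be the parameters of the gadget for $\lambda_j$ and $R_j$. Give group $j$ a total of $N$ independent gadgets, where the $g$th has base weight $1/(gP_j)$.

List the early items of group $j$ in nonincreasing order of price, breaking ties by gadget number. The list respects the order within each gadget, and positions in it do not depend on any random choice. The number of items in the list with price at least $z>0$ is at most
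$$\sum_{\ell\le h_j}\frac{\pi_\ell}{zP_j}=\frac1z .$$
So the $r$th item of every list has price at most $1/r$.

The $r$th item of our instance is formed by merging the $r$th items of all lists that have one, keeping all their edges. There are at most $dN$ merged items, and the runs of late items follow them. Merging does not change the optimum of any one group, but an algorithm can give a merged item to only one group. Summing Lemma 1 over all gadgets therefore gives
$$\sum_{j\in J}\mathbb E[\mathrm{ALG}_j]\le H_N\sum_{j\in J}\frac{d-h_j}{P_j}+H_{dN}.$$
By (2), $\mathbb E[\mathrm{OPT}_j]\ge H_N\,(d+(d-h_j)\kappa_j)/P_j$. Since $\alpha$ is achievable,
$$\sum_{j\in J}\frac{\alpha_j\bigl(d+(d-h_j)\kappa_j\bigr)-(d-h_j)}{P_j}\le\frac{H_{dN}}{H_N}.$$
Let $N\to\infty$, so that the right side tends to $1$. Then let $d,K\to\infty$ and apply (3). ∎

**Corollary 1.** *With unit capacities, the conditions in Theorems 3 and 4 are necessary.*

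*Proof.* Suppose that $\alpha=f_R(p)$ with $p>0$, and take $\lambda=1-\alpha/p$. Equation (1) says that $p\ln\lambda=\alpha\ln R-1$. Hence
$$p(1-\lambda+\lambda\ln\lambda)=\alpha(1+\lambda\ln R)-\lambda,$$
and the corresponding term of (4) equals $p$.

Each term of (4) is strictly increasing in $\alpha_j$. Taking $J=\{j\}$ and $\lambda_j=1-f_{R_j}(1)$ thus shows that $\alpha_j\le f_{R_j}(1)$. We may therefore write $\alpha_j=f_{R_j}(p_j)$ with $p_j\in[0,1]$. Now (4), with $J=\{j:p_j>0\}$ and $\lambda_j=1-\alpha_j/p_j$, reads $\sum_jp_j\le1$.

This proves necessity in Theorem 4. It also proves necessity in Theorem 3, since the group model with all spreads equal to $1$ is contained in the vertex-weighted model. ∎

### 2.2 Hardness Results for Independent Splitting

Consider the group model with all spreads equal to $1$. An algorithm *splits independently* if it passes each item to group $j$ with a fixed probability $q_j$, independently of the input and of the other items. It may then place the item only in a bin of that group. Its choices are otherwise unrestricted.

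**Proposition 1.** *With unit capacities, independent splitting gives group $j$ a ratio of at most $\min\{f(q_j),\,q_j-\frac5{18}q_j^2\}$. Consequently, it cannot achieve $(f(p_1),\dots,f(p_k))$ when $\sum_jp_j=1$ and at least two of the $p_j$ are positive.*

*Proof.* Write $q=q_j$ and assume that $q>0$. Apply Lemma 1 to one gadget with $R=1$ and $\lambda=e^{-1/q}$. Since $x_\ell\le q$, equations (2) and (3) bound the ratio by $\lambda+q(1-\lambda+\lambda\ln\lambda)=f(q)$.

For the second bound, take three bins of weight $1$ in a hidden random order, and three items, with item $\ell$ adjacent to $b_\ell,\dots,b_3$. Call an item *lost* if it is passed to the group but not placed.

- If exactly items $1$ and $3$ are passed, one is lost with probability at least $1/3$.
- If exactly items $2$ and $3$ are passed, one is lost with probability at least $1/2$.
- If all three are passed, one is lost with probability at least $5/6$.

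The expected loss is at least $\frac56q^2(1-q)+\frac56q^3=\frac56q^2$. The algorithm therefore places at most $3q-\frac56q^2$ items in expectation, while the optimum is $3$.

To approach the stated point, the first bound forces $q_j\to p_j$ for every $j$. Some $p_j$ lies in $(0,1/2]$, and for such $p$,
$$f(p)=p-p^2\cdot\tfrac1pe^{-1/p}\ge p-2e^{-2}p^2>p-\tfrac5{18}p^2.\qquad∎$$

## 3 Algorithm for Large Capacities

This section gives the fractional algorithm for the group model. Group $j$ receives a share $p_j$ of each item and allocates it by water-filling. The analysis is a standard primal-dual argument [6]. It combines the gain from spare capacity observed in [17] (see also [19]) with the two-piece price function of [20].

Fix a group with share $p>0$ and spread $R$. Let $\alpha=f_R(p)$, $\lambda=1-\alpha/p$, and $c=p\ln(1/\lambda)=1-\alpha\ln R$. Define
$$\phi(z)=\begin{cases}\lambda e^{z/p},&0\le z\le c,\\ e^{(z-c)/\alpha},&c\le z\le1,\end{cases}\qquad\quad\Phi(z)=\int_0^z\phi .$$
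The function $\phi$ is continuous and strictly increasing, with $\phi(c)=1$ and $\phi(1)=R$.

Let $L_a$ denote the load of bin $a$. When item $i$ arrives, consider for each $u\ge0$ the smallest increases of the loads that make
$$w_{ia}-v_a\phi(L_a)\le u$$
hold for every eligible bin $a$ of the group. These increases keep all loads at most $1$, since $w_{ia}\le v_a\phi(1)$. Let $u_i$ be the least $u\ge0$ for which their total is at most $p$, and allocate accordingly. By continuity, the total is exactly $p$ whenever $u_i>0$.

**Lemma 3.** *The group collects at least $f_R(p)$ times its optimum.*

*Proof.* Mass from item $i$ enters bin $a$ at load $z$ only if $w_{ia}\ge u_i+v_a\phi(z)$. In terms of the final loads, the group therefore collects at least
$$\sum_i p\,u_i+\sum_a v_a\Phi(L_a). \tag{5}$$
Loads only increase, so every edge satisfies $u_i\ge(w_{ia}-v_a\phi(L_a))^+$.

We claim that $\Phi(z)+p(w-\phi(z))^+\ge\alpha w$ for all $w\ge1$ and $z\in[0,1]$. If $z\le c$, then $\Phi(z)=\alpha-p(1-\phi(z))$, and the left side equals $\alpha+p(w-1)$. If $z\ge c$, then $\Phi(z)=\alpha\phi(z)$. In both cases the claim follows from $p\ge\alpha$.

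Taking $w=w_{ia}/v_a$ gives $p\,u_i+v_a\Phi(L_a)\ge\alpha w_{ia}$. Summing over an optimal matching and comparing with (5) completes the proof. ∎

**Corollary 2.** *If $\sum_jp_j\le1$, a fractional algorithm achieves $(f_{R_1}(p_1),\dots,f_{R_k}(p_k))$ in the group model.*

## 4 Algorithm for Small Capacities

We now prove Theorem 2. Here $F$ is an arbitrary fractional algorithm, all capacities are one, and $M=m+1$. The algorithm has two parts: it builds a lift for $F$, and it turns the decisions of $F$ into offers.

**The lift.** Give $F$ a set of $m$ copies of each bin. When item $i$ arrives, declare all copies of all bins in $S_i$ *active*. Then, for $s=1,\dots,m$:

1. Present to $F$ the $s$th copy of $i$, adjacent to all active copies. Let $x_{isa}$ be the total mass that $F$ sends from it to the copies of $a$.
2. For each $a\in S_i$, *retire* a least loaded active copy of $a$, breaking ties by index.

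A copy stays retired only until the next item arrives. The $s$th copy of $i$ is adjacent to the copy of $a$ retired in step $s$, and these pairs form a perfect matching. We have thus built an $m$-lift, with $X_{ia}=\sum_sx_{isa}$. Its construction uses no randomness.

**The offers.** At the start, each bin $a$ draws an independent *rank* $y_a$, uniform on $(0,1]$. For each $s$ and $a$ with $x_{isa}>0$, item $i$ has an *offer* $o=(i,s,a)$. The offer has a *target* $t_o=x_{isa}/M$ and a *threshold* $\tau_o\in[0,1]$.

The offers of an item are considered in increasing order of $s$, with ties broken by a fixed order of the bins. An offer is *reached* if no earlier offer of the same item was accepted. Offer $o=(i,s,a)$ is *accepted* if it is reached, $a$ is empty, and $y_a\le\tau_o$. In that case $i$ is placed in $a$. An item with no accepted offer is discarded.

The thresholds do not depend on the realized ranks. Once the earlier thresholds are fixed, define
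$$\psi_o(\tau)=\Pr[\,o\text{ is reached},\ a\text{ is then empty},\ y_a\le\tau\,].$$
This function is nondecreasing and $1$-Lipschitz, and $\psi_o(0)=0$. It depends only on the input seen so far. The offer is accepted with probability $q_o=\psi_o(\tau_o)$.

**Definition 1 (Calibration).** *The thresholds are calibrated with errors $\delta_o\ge0$ if every offer satisfies $q_o\le t_o$, and every offer with $\tau_o<1$ satisfies $q_o\ge t_o-\delta_o$.*

The exact algorithm sets $\tau_o=\max\{\tau\in[0,1]:\psi_o(\tau)\le t_o\}$. These thresholds are calibrated with all errors zero. The danger is that an offer might miss its target even at threshold $1$, because the bin is too often full when the item is still available. We show that this never happens.

### 4.1 Every Offer Meets Its Target

Fix calibrated thresholds and a bin $a$. The *run without $a$* uses the same ranks and thresholds as the real run, except that $a$ declines every offer. It depends only on the ranks of the other bins. The first lemma is the usual monotonicity of RANKING, adapted to offers.

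**Lemma 4.** *Every offer reached in the real run is also reached in the run without $a$.*

*Proof.* We use induction over the items, with the following invariant: every bin other than $a$ that is empty in the run without $a$ is empty in the real run. Assume that it holds when item $i$ arrives.

Suppose that the run without $a$ accepts an offer $o$ of item $i$, made to bin $b$. Then $b$ is empty in the real run too, and $y_b\le\tau_o$. So the real run accepts $o$ or an earlier offer of $i$. This proves the lemma for the offers of $i$.

Suppose next that the real run places $i$ in a bin $b\ne a$ through offer $o$. Then $o$ is reached in the run without $a$, where $b$ either accepts it or is already full. The invariant is preserved. ∎

At any moment between items, let $\theta$ be the largest threshold among the offers to $a$ that have been reached in the run without $a$. If there are none, let $\theta=0$. The two runs agree until $a$ first accepts an offer, so $a$ is full in the real run if and only if $y_a\le\theta$. Since $\theta$ is independent of $y_a$, for $z\in[0,1]$ we have
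$$U(z):=\Pr[\,a\text{ is empty and }y_a\le z\,]=\mathbb E\,(z-\theta)^+ . \tag{6}$$

At the same moment, let $L_1,\dots,L_m$ be the loads that $F$ has put on the copies of $a$. Add a fictitious copy whose load $L_0$ is always $0$, and define
$$D(z)=\frac1M\sum_{c=0}^m(z-L_c)^+ . \tag{7}$$
Initially $U(z)=D(z)=z$. The next lemma is the maximum principle.

**Lemma 5.** *Processing item $i$ increases $\max_{z\in[0,1]}(U(z)-D(z))$ by at most the sum of the errors $\delta_o$ over the offers of $i$ to $a$.*

*Proof.* If $a\notin S_i$, nothing changes, so assume that $a\in S_i$. Let $U$ and $D$ be the functions before the item, and mark all quantities after it by "new". Let $z$ maximize the continuous function $U^{\rm new}-D^{\rm new}$ on $[0,1]$. All four functions vanish at $0$, so we may assume that $z>0$.

Let $r$ be the number of copies $c\in\{1,\dots,m\}$ with $L_c^{\rm new}<z$. By (6) and (7), the left derivatives of $U^{\rm new}$ and $D^{\rm new}$ at $z$ are $\Pr[\theta^{\rm new}<z]$ and $(r+1)/M$, respectively. Since $z$ is a maximizer,
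$$\Pr[\theta^{\rm new}<z]\ge\frac{r+1}M. \tag{8}$$
Let $O$ be the set of offers $(i,s,a)$ with $s\le r+1$. We compare the decreases of $D(z)$ and $U(z)$ with the targets in $O$.

*The fractional side.* Consider a step $s\ge r+2$. At least $r+1$ copies of $a$ were retired before this step, and their loads do not change again during this item. At most $r$ of them have load below $z$, so one of them had load at least $z$ when it was retired. It was then a least loaded active copy. Hence every copy of $a$ that is active in step $s$ already has load at least $z$, and this step leaves $D(z)$ unchanged. Any step $s$ decreases $D(z)$ by at most $x_{isa}/M$. Thus
$$D(z)-D^{\rm new}(z)\le\sum_{o\in O}t_o. \tag{9}$$

*The integral side.* We claim that $\tau_o<z$ for every $o=(i,s,a)\in O$. Each copy of $i$ has mass at most $1$, so the targets of all offers of $i$ in steps $1,\dots,s$, to all bins, sum to at most $s/M$. No offer exceeds its target, and $t_o>0$. Therefore
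$$\Pr[\,o\text{ is not reached in the real run}\,]\le\frac sM-t_o<\frac{r+1}M .$$
By Lemma 4, $\theta^{\rm new}\ge\tau_o$ whenever $o$ is reached in the real run. If $\tau_o\ge z$, it would follow that $\Pr[\theta^{\rm new}<z]<(r+1)/M$, contradicting (8). This proves the claim.

The claim has two consequences for each $o\in O$. First, $\tau_o<1$, so $q_o\ge t_o-\delta_o$. Second, acceptance of $o$ implies that $y_a\le z$ and that $a$ changes from empty to full. The acceptance events are disjoint, and so
$$U(z)-U^{\rm new}(z)\ge\sum_{o\in O}q_o\ge\sum_{o\in O}(t_o-\delta_o). \tag{10}$$

Combining (9) and (10) gives $U^{\rm new}(z)-D^{\rm new}(z)\le U(z)-D(z)+\sum_{o\in O}\delta_o$, as required. ∎

**Corollary 3.** *Calibrated thresholds satisfy $\sum_o|t_o-q_o|\le\sum_o\delta_o$. In particular, the exact algorithm has $q_o=t_o$ for every offer.*

*Proof.* Fix a bin $a$, and let all sums range over the offers to $a$. At the end of the input, Lemma 5 gives $U(1)-D(1)\le\sum\delta_o$. The bin accepts at most once, so $U(1)=1-\sum q_o$. The algorithm $F$ keeps every load at most $1$, so $D(1)=1-\sum t_o$. Hence $\sum(t_o-q_o)\le\sum\delta_o$, and every term on the left is nonnegative. Now sum over the bins. ∎

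The exact algorithm thus places $i$ in $a$ with probability $\sum_sx_{isa}/M=X_{ia}/(m+1)$. This proves the first part of Theorem 2.

### 4.2 Computing the Thresholds by Sampling

For the second part, assume that $\epsilon\le1$. Number all offers $o=1,2,\dots$ in order of appearance, and set $\delta_o=\epsilon/(4o^2)$. Then $\sum_o\delta_o\le\epsilon/2$.

To choose $\tau_o$, draw $O(\delta_o^{-2}\log(1/\delta_o))$ fresh rank vectors, independent of the real ranks. Replay all earlier offers on each vector, using the thresholds already chosen. This gives an empirical estimate $\hat\psi_o$ of $\psi_o$. Consider the grid of multiples of $1/\lceil4/\delta_o\rceil$ in $[0,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta_o$ we have $|\hat\psi_o-\psi_o|\le\delta_o/4$ on the whole grid.

Let $\tau_o$ be the largest grid point with $\hat\psi_o(\tau_o)\le t_o-\delta_o/4$, or $0$ if there is none. If the estimate is accurate, this choice satisfies Definition 1:

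- In either case, $q_o\le t_o$.
- If no grid point qualifies, then $t_o<\delta_o/4$, because $\hat\psi_o(0)=0$. So $q_o=0\ge t_o-\delta_o$.
- If a grid point qualifies and $\tau_o<1$, then $\psi_o$ exceeds $t_o-\delta_o/2$ at the next grid point. The Lipschitz bound gives $q_o\ge t_o-\delta_o$.

Hence all thresholds are calibrated with probability at least $1-\epsilon/2$. Condition on any samples for which this happens. The real ranks are still independent and uniform, so Corollary 3 applies. No edge has $j$th weight above $\mathrm{OPT}_j$, so the expected loss in objective $j$, relative to the exact algorithm, is at most $(\epsilon/2)\mathrm{OPT}_j$. The failure event costs at most another $(\epsilon/2)\mathrm{OPT}_j$.

There are at most $m$ offers per edge of $G$, so the total work is polynomial. This completes the proof of Theorem 2. ∎

### 4.3 The Achievable Regions

*Proof of Theorem 1.* Suppose that a fractional algorithm $F$ has ratios $\alpha_1,\dots,\alpha_k$. Given an instance with arbitrary capacities, replace each bin $a$ by $n(a)$ identical unit bins, and apply Theorem 2. The lift belongs to the same weight model, and its $j$th optimum is at least $m\,\mathrm{OPT}_j$. Therefore, for every $j$,
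$$\mathbb E[\mathrm{ALG}_j]=\frac1{m+1}\sum_{i,a}w^j_{ia}X_{ia}\ge\frac m{m+1}\,\alpha_j\mathrm{OPT}_j .$$
Since $m$ is arbitrary, every vector achievable in regime 1 is achievable in regime 2. Every vector achievable in regime 2 is clearly achievable in regime 3.

Finally, take an algorithm for regime 3 and a unit-capacity instance. Raise every capacity to $b$, and replace each item by $b$ identical items. This multiplies each optimum by at least $b$. Let $x_{ia}$ be the expected number of copies of $i$ that the algorithm places in $a$, divided by $b$. These masses are feasible and depend only on the input up to item $i$. They define a fractional algorithm with the same ratios. ∎

*Proof of Theorem 4.* By Corollary 1, the condition is necessary for unit capacities. By Corollary 2, it is sufficient for fractional algorithms. Theorem 1 identifies the regimes. ∎

*Proof of Theorem 3.* By Theorem 1, it suffices to consider unit capacities, and necessity is Corollary 1. For sufficiency, create a virtual bin $(a,j)$ whenever $v^j_a>0$. Put it in group $j$, with weight $v^j_a$ and the same neighbors as $a$. The optimum of group $j$ is then $\mathrm{OPT}_j$.

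Run the algorithm of Theorem 4 on the virtual bins, with all spreads equal to $1$. When it places an item in $(a,j)$, place that item in $a$ if $a$ is empty, and discard it otherwise. The real bin $a$ is full whenever any of its virtual bins is. Hence $\mathrm{ALG}_j$ is at least the weight collected by group $j$, and $(f(p_1),\dots,f(p_k))$ is achievable. ∎
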